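# Tight Revenue Bounds for Dynamic Affine Maximizer Mechanisms with Independent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic affine maximizer (Curry et al. 2024) controls a Markov decision process so as to maximize weighted welfare plus a boost for each state-action pair. We determine how much revenue the best such mechanism can lose. We consider $n$ agents and MDPs with horizon $T\ge4$, one initial state and a stop action. Rewards are bounded, nonnegative, and independent across agents and state-action pairs. The benchmark is the best mechanism that is strategyproof and individually rational on the support of the prior.

The worst-case ratio is $\Theta(nT)$, and $O(nT^3)$ states suffice to attain it. With deterministic transitions, the ratio lies between $\Omega(nT/\log^2T)$ and $O(nT/\log T)$. For one agent, the latter lower bound holds for every deterministic mechanism, so lotteries can have an unbounded advantage even with independent values. Finally, adding one concave term to the boost lowers the ratio to $\Theta(n)$, and no boost function improves on this order.

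## 1 Introduction

In dynamic mechanism design, a designer acts in a *Markov decision process (MDP)* on behalf of agents whose rewards are private. VCG payments make welfare maximization truthful. Revenue is harder, because an agent's type is a whole reward function.

Curry et al. (2024) propose searching over *dynamic affine maximizers (AMAs)*, which have one weight per agent and one boost per state-action pair. Every such mechanism is strategyproof, and running it only requires solving MDPs. In their experiments the search improves on VCG. This leaves open how much more could be gained outside the class.

With correlated rewards, static examples already show that simple mechanisms can be arbitrarily bad. With independent rewards one might expect the opposite, since for a single buyer the better of item pricing and bundling is a constant-factor approximation in many static settings. Boosts can express both: a negative boost is a toll, and a toll on the first action is an entry fee. However, an MDP cannot withhold the rewards that lie on the way to other rewards. A toll aimed at one type of agent therefore obstructs other types. We determine the cost of this obstruction.

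### 1.1 Our Contributions

We study MDPs with horizon $T\ge4$, one initial state and a stop action, and with bounded, nonnegative, independent rewards. The table gives the worst-case ratio of optimal revenue to the best revenue in each class.

| Class | Transitions | Ratio |
|---|---|---|
| Dynamic AMAs | arbitrary | $\Theta(nT)$ |
| Dynamic AMAs | deterministic | $\Omega(nT/\log^2T)$ and $O(nT/\log T)$ |
| AMAs with one added concave term | arbitrary | $\Theta(n)$ |
| AMAs with arbitrary boost functions | arbitrary | $\Theta(n)$ |

The lower bounds are our main results. They hold for all weights, boosts and tie-breaking rules, so no better search procedure can avoid them.

With one agent, our two constructions isolate different causes of loss. In the stochastic one, a menu of deterministic policies earns $\Omega(T)$ times as much as any dynamic AMA, so the loss comes from the linearity of the boosts. In the deterministic one, lotteries over two paths earn $\Omega(T/\log^2T)$ times as much as any deterministic mechanism.

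For $n\ge2$, the mechanisms that witness our lower bounds are shown to be strategyproof only on the support of the prior. For $n=1$ they are menus, and hence strategyproof for all reports.

## 2 Related Work

### 2.1 Revenue of Affine Maximizers

Affine maximizers go back to Roberts (1979). Sandholm and Likhodedov (2015) tune them for revenue, and Curry, Sandholm, and Dickerson (2023) add lotteries to their range. Sun et al. (2026) show that deterministic AMAs can earn an arbitrarily small fraction of the optimal single-item revenue when bidders are correlated. Our instances have no correlation.

### 2.2 Simple Mechanisms for Independent Values

For one buyer with independent values, deterministic mechanisms are within a constant factor of optimal if the buyer is unit-demand (Chawla, Malec, and Sivan 2010), additive (Babaioff et al. 2014), or subadditive (Rubinstein and Weinberg 2015). The last case includes additive values under any downward-closed constraint. Theorem 5.3 shows that downward closure cannot be dropped.

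The closest work is by Eden et al. (2017). For a buyer with complements of degree $d$, they show that the better of item pricing and bundling is a tight $\Theta(d)$-approximation. Our $O(nT)$ bound adapts their outline, with time steps in place of their groups of hyperedges. It uses the core-tail method of Li and Yao (2013) and the separation of a favorite coordinate from Cai, Devanur, and Weinberg (2016).

### 2.3 Revenue Gaps for Correlated Values

Briest et al. (2010) and Hart and Nisan (2013) prove unbounded gaps between lotteries and deterministic mechanisms under correlation. We borrow their device of placing types at widely separated scales, with probabilities inversely proportional to scale. Their gaps come from the many directions in which correlated types can point. Our valuable types point essentially along coordinate axes, so the gap has to come from the MDP.

## 3 Preliminaries

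### 3.1 Formal Model

**Environment.** The MDP is finite and each state encodes its time step. There is one initial state, and actions are taken at times $1,\dots,T$. Every state has a *stop* action, which ends the episode and gives no reward. (Without it, an AMA might be unable to charge even an entry fee.) All other state-action pairs are called *moves*, and $E$ is the set of moves.

We identify a policy, possibly randomized, with its occupancy measure $\nu\in[0,1]^E$, where $\nu(e)$ is the probability of making move $e$. These vectors form a polytope $\mathcal P$ containing $0$. Let $q_e=\max_{\nu\in\mathcal P}\nu(e)$, and discard moves with $q_e=0$.

**Rewards.** Agent $i$ has utility $\langle r_i,\nu\rangle-p_i$, where $p_i$ is its payment. The random variables $r_i(e)$ are bounded, nonnegative and mutually independent.

### 3.2 Revenue Benchmark

Each agent reports a reward function in the support of its prior. A mechanism is *strategyproof* if truthful reporting is optimal whatever the others report. It is *individually rational (IR)* if truthful reporting always gives nonnegative utility. Let $\mathsf{OPT}$ be the supremum of expected revenue over strategyproof IR mechanisms.

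### 3.3 Background on Affine Maximizers

**Definition 3.1.** Fix weights $w_i>0$ and an upper semicontinuous *boost function* $\beta:\mathcal P\to\mathbb R\cup\{-\infty\}$ that is finite somewhere. The affine maximizer selects a maximizer $\nu^*$ of $\sum_jw_j\langle r_j,\nu\rangle+\beta(\nu)$ and charges

$$p_i=\frac1{w_i}\Big(\mathsf{asw}^{(-i)}-\sum_{j\ne i}w_j\langle r_j,\nu^*\rangle-\beta(\nu^*)\Big),$$

where $\mathsf{asw}^{(-i)}$ is the maximum of the objective with agent $i$ omitted.

These mechanisms are strategyproof and satisfy $0\le p_i\le\langle r_i,\nu^*\rangle$. We write $\mathsf{LIN}\le\mathsf{MAX}\le\mathsf{ALL}$ for the suprema of expected revenue over three classes of boosts.

- $\mathsf{LIN}$: $\beta(\nu)=\langle b,\nu\rangle$. These are the dynamic AMAs of Curry et al. Boosts on stop actions add nothing, since stopping probabilities are affine in $\nu$.
- $\mathsf{MAX}$: $\beta(\nu)=\langle b,\nu\rangle-\max_ec_e(\nu(e))$, with each $c_e$ continuous and convex.
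- $\mathsf{ALL}$: all boost functions.

## 4 Approximation Guarantees

**Theorem 4.1.** *Every instance of the model in Section 3 satisfies*

$$\mathsf{OPT}\le76\,nT\cdot\mathsf{LIN}\qquad\text{and}\qquad\mathsf{OPT}\le76\,n\cdot\mathsf{MAX}.$$

*If transitions are deterministic, then $\mathsf{OPT}\le O(nT/\log T)\cdot\mathsf{LIN}$.*

### 4.1 Reduction to a Single Goal

Fix an agent with rewards $r$. Its *goal* $e^*$ is the move maximizing $X_e=q_er(e)$, with ties broken in a fixed order. Let $r^*$ agree with $r$ at $e^*$ and vanish elsewhere. The type $r^*$ resembles the agents in the gridworld of Curry et al., who each want to reach one location.

A *menu* is a compact set $M\subseteq\mathcal P\times[0,\infty)$ of policies and prices that contains $(0,0)$. Let $R(M)$ be the expected price paid by a buyer of type $r^*$, with ties broken toward higher prices. For a continuous $c\ge0$ with $c(0)=0$, we write $R(c)$ when the menu is the graph of $c$.

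**Lemma 4.2.** *Consider the class $\mathsf{LIN}$ or $\mathsf{MAX}$, and let $\gamma\ge1$. Suppose that for every agent and menu $M$ there is such a function $c$, with $-c$ in the class and $R(c)\ge R(M)/\gamma$. Then $\mathsf{OPT}$ is at most $76n\gamma$ times the revenue of the class.*

*Proof idea.* By independence, the expected value of everything except the goal is within a constant factor of the revenue from an entry fee. Halving prices makes any menu robust to that remaining value. Appendix A gives the full proof.

### 4.2 Proof of Theorem 4.1

**Linear boosts.** For one buyer with a one-dimensional value, a posted price is optimal (Myerson 1981; Riley and Zeckhauser 1983). Apply this conditionally on $e^*=e$, with value $X_e$ and allocation $\nu(e)/q_e$. We obtain prices $p_e$ with

$$R(M)\le\sum_ep_e\Pr[e^*=e,\ X_e\ge p_e].$$

The moves of some time $t$ contribute at least a $1/T$ fraction of this sum. Let $c(\nu)=\sum p_e\nu(e)/q_e$, summed over those moves.

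Consider a type whose goal $e$ is at time $t$ and has $X_e\ge p_e$. It is optimal for this type to make $e$ with probability $q_e$ and make no other move at time $t$. It then pays $p_e$. So Lemma 4.2 applies with $\gamma=T$.

**One concave term.** Define

$$u_e(v)=\max_{(\nu,p)\in M}\big(v\nu(e)-p\big),\qquad c_e(y)=\max_v\big(vy-u_e(v)\big),\qquad c(\nu)=\max_ec_e(\nu(e)),$$

where the second maximum is over $0$ and the support of $r(e)$. Each $c_e$ is convex and nonnegative, and $c_e(0)=0$. Also $c(\nu)\le p$ for all $(\nu,p)\in M$.

A type with reward $v$ on goal $e$ has utility at most $u_e(v)$ under $c$, because $c(\nu)\ge v\nu(e)-u_e(v)$. Its choice $(\nu,p)$ from $M$ gives utility $v\nu(e)-c(\nu)\ge v\nu(e)-p=u_e(v)$. Hence that choice remains optimal, and $c(\nu)=p$. So Lemma 4.2 applies with $\gamma=1$.

**Deterministic transitions.** Appendix C shows that linear boosts then achieve $\gamma=O(T/\log T)$. ∎

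*Remark.* For finite supports, each $c_e$ is piecewise linear. The resulting mechanism solves the usual occupancy-measure linear program with one extra variable and at most one extra constraint per pair $(e,v)$.

## 5 Lower Bounds

### 5.1 From Gadgets to Revenue Gaps

A *gadget* is an MDP with distinct moves $g_1,\dots,g_N$, called goals, and policies $\nu^1,\dots,\nu^N$ such that

$$\nu^k(g_k)=q_k:=q_{g_k},\qquad \nu^j(g_k)\le q_k/2\quad\text{for }j<k.\tag{1}$$

The goals have masses $\lambda_k>0$ with total $\Lambda\ge1$. Goals of larger index will be far more valuable, so (1) lets a menu charge for every goal.

For a set $Z$ of moves, let $\rho_k(Z)$ be the maximum of $\nu(g_k)/q_k$ over policies that make only moves in $Z$. The *capacity* of the gadget is

$$\kappa=\max_{Z_0\subseteq\dots\subseteq Z_N}\ \sum_k\lambda_k\big(\rho_k(Z_k)-\rho_k(Z_{k-1})\big).$$

Here $Z_k$ represents the moves whose tolls a type with goal $g_k$ can afford. That type pays only for access that the cheaper types do not already have.

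**Lemma 5.1.** *For every gadget of horizon $T-1$ and every $n\ge1$, there is an $n$-agent instance of horizon $T$ with $\mathsf{OPT}>0$ and*

$$\mathsf{OPT}\ge\frac{n\Lambda}{5(\kappa+1)}\,\mathsf{LIN},\qquad\mathsf{OPT}\ge\frac n{10}\,\mathsf{ALL}.$$

*Its MDP consists of an initial choice among $\lceil3n\Lambda\rceil$ copies of the gadget. The witnessing mechanism either stops or runs some $\nu^k$ in one copy. If transitions are deterministic, the first inequality also holds with $\mathsf{LIN}$ replaced by the best revenue from boosts that are finite only on single trajectories.*

*Proof idea.* Each agent has a rare, very large reward on each goal, and all these rewards are at separated scales. The benchmark charges for all of them. A boost function is shared by the agents, so in each copy it collects at most $\Lambda$, and at most $\kappa$ if it is linear. Weights could realign the agents' scales. To prevent this, all agents also have small random preferences over the copies, so that a heavily discounted agent rarely gets the copy it needs. Appendix B gives the full proof.

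### 5.2 Stochastic Transitions

**Theorem 5.2.** *For all $n\ge1$ and $T\ge4$, there is an instance with $O(nT^3)$ states in which $\mathsf{OPT}>0$,*

$$\mathsf{OPT}\ge\frac{nT}{125}\,\mathsf{LIN}\qquad\text{and}\qquad\mathsf{OPT}\ge\frac n{10}\,\mathsf{ALL}.$$

*The witnessing mechanism uses only deterministic Markov policies.*

The gadget uses the Hadamard code. The moves leading to a goal are shared with many other goals, so tolls on them cannot separate the goals. A toll on the goal itself obstructs all later rounds.

*Proof.* Let $\ell=\lfloor T/2\rfloor-1\ge T/5$, and let $D=2^d$ be the smallest power of two above $\ell$. Let $\mathcal F$ be the set of nonconstant affine functions $\mathbb F_2^d\to\mathbb F_2$. It has $W=2(D-1)\ge2\ell$ members.

**Construction.** There are $\ell$ rounds. Round $t$ has *switches* $(t,u)$ for $u\in\mathbb F_2^d$ and states $(t,f)$ for $f\in\mathcal F$.

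- The initial move leads to a uniformly random switch of round 1.
- At $(t,u)$, move $a\in\mathbb F_2$ leads uniformly to one of the $W/2$ states $(t,f)$ with $f(u)=a$.
- The only move at $(t,f)$ is the goal $g_{t,f}$. It leads to a uniformly random switch of the next round, or ends the episode if $t=\ell$.

The horizon is $2\ell+1\le T-1$. Every goal has mass $1/W$, so $\Lambda=\ell$. List the goals by decreasing round.

The policy for $g_{t,f}$ plays $f(u)$ in round $t$ and $0$ in the other rounds. It reaches its goal with the maximum probability $2/W$. Distinct affine functions agree on at most half of their inputs, so (1) holds.

**Obstruction.** Let $\sigma_t(Z)$ be the maximum probability of arriving at round $t$ using moves in $Z$, where round $\ell+1$ means completion. Let $\alpha_{t,f}(Z)$ be the fraction of switches $(t,u)$ whose move $f(u)$ is in $Z$. Let $\chi_{t,f}(Z)$ indicate that $g_{t,f}\in Z$. Then $\rho_{t,f}=\sigma_t\alpha_{t,f}\chi_{t,f}$.

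Suppose $Z$ omits $s$ goals of round $t$. Let $I(u)=\sum(-1)^{f(u)}$, summed over these goals. Distinct summands are orthogonal or opposite, so $\mathbb E_uI^2\le s$ and $\mathbb E_u|I|\le\sqrt s\le(s+1)/2$. Either move at $(t,u)$ leads to an omitted goal with probability at least $(s-|I(u)|)/W$. Therefore

$$\sigma_{t+1}(Z)\le\sigma_t(Z)\Big(1-\frac{s-1}{2W}\Big).\tag{2}$$

**Capacity.** Fix nested sets as in the definition of $\kappa$. Let $Z^t$ be the set just before the first goal of round $t$ in our list, and let $Z^0$ be the final set. Over the goals of round $t$, the sets grow from $Z^t$ to $Z^{t-1}$. Put $\bar\sigma_t=\sigma_t(Z^{t-1})$, and let $s_t$ count the goals of round $t$ outside $Z^t$.

For a goal of round $t$, the increments between its two consecutive sets satisfy

$$\Delta\rho\le\Delta\sigma+\Delta\alpha+\bar\sigma_t\,\Delta\chi.$$

Sum this over the round. The terms $\Delta\sigma$ telescope to at most 1. The terms $\Delta\alpha$ total at most 2, since each of the $2D$ switch moves is added at most once and contributes at most $1/D$. The last terms total at most $\bar\sigma_ts_t$.

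Applying (2) to $Z^t$, and using $\sigma_t(Z^t)\le\bar\sigma_t$, gives

$$\bar\sigma_ts_t\le1+2W(\bar\sigma_t-\bar\sigma_{t+1}).$$

Summing over rounds yields $\kappa\le(4\ell+2W)/W\le4$. The gadget has $O(\ell^2)$ states, so Lemma 5.1 completes the proof. ∎

### 5.3 Deterministic Transitions

With deterministic transitions, the MDP is a layered graph whose edges are the moves. A *deterministic mechanism* selects one path for each report.

**Theorem 5.3.** *For all $n\ge1$ and $d\ge2$, there is an instance with deterministic transitions and horizon $T=3\cdot2^d-1$ in which $\mathsf{OPT}>0$ and*

$$\mathsf{OPT}\ge\frac{n2^d}{5(8d^2+9)}\,\mathsf{LIN}=\Omega\Big(\frac{nT}{\log^2T}\Big)\mathsf{LIN}.$$

*For $n=1$, a menu of lotteries over at most two paths beats every deterministic strategyproof IR mechanism by the same factor.*

*Proof.* A *block* is a layered graph with one entry, some goal edges with masses, and a probability distribution on the vertices of its last layer, called *exits*.

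**Construction.** We use two operations on a block $B$.

- $\mathrm{Fork}(B)$ consists of $8d^2$ copies of $B$ sharing their entry, with masses divided by $8d^2$, followed by a new layer. This layer has a *single exit* after each old exit. It also has a *pair exit*, with two parents, for each pair of old exits in different copies. With probability $1-1/d$, the random exit is the single exit after a random exit of a uniformly chosen copy. Otherwise it is the pair exit for independent random exits of two uniformly chosen distinct copies.
- $\mathrm{Series}(B)$ attaches a fresh copy of $B$ at each exit $z$ of $B$, with masses multiplied by the probability of $z$. A random exit is obtained by drawing $z$ and then an exit of its copy.

Let $B_0$ be one goal edge of mass 1, and let $B_{j+1}=\mathrm{Series}(\mathrm{Fork}(B_j))$. The gadget is $B_d$. It has horizon $3\cdot2^d-2$ and $\Lambda=2^d$.

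**Order and policies.** A goal *dominates* a goal or exit $o$ if it lies on every path from the entry to $o$. We order the goals and exits so that

$$\text{a goal }g\ne o\text{ on a path to }o\text{ precedes }o\text{ exactly when it dominates }o.\tag{3}$$

In $B_0$, put the goal first. In a fork, concatenate the orders of the copies, replace each old exit by its single exit, and put all pair exits first. This respects (3) because no goal dominates a pair exit. In a series, replace each exit $z$ by the whole order of its copy.

Every $o$ has two paths, possibly equal, whose common goals all dominate $o$. This follows by induction: at a pair exit take one path through each copy, and in a series concatenate. Let $\nu^k$ choose uniformly between the two paths for $g_k$ and then stop. By (3), condition (1) holds.

**Open goals.** Given a set $K$ of goals, call $o$ *open* if some path to it meets $K$ only in dominators of $o$. Call an exit *cut* if every path to it meets $K$. An exit that is not cut is open.

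Given nested sets $Z_k$, let $K$ consist of the goals with $\rho_k(Z_k)=1$ and $\rho_k(Z_{k-1})=0$. The sum defining $\kappa$ equals the mass of $K$. Each $g_k\in K$ has a path inside $Z_k$. Any other $g_j\in K$ on that path is reachable within $Z_k$, so $j<k$, and $g_j$ dominates $g_k$ by (3). Thus all goals of $K$ are open.

**Capacity.** For any set $K$ in a block, let $\omega$ be the mass of its open goals. Let $x$ be the probability that the random exit is cut, and $y$ the probability that it is not open. We claim that in $B_j$, for $j\le d$,

$$(1-1/d)^j\,\omega\le(1+j/d)\,x+2d^2y.\tag{4}$$

In $B_0$ we have $\omega=x$. Suppose (4) holds for some $j<d$.

In $\mathrm{Fork}(B_j)$, let $\bar x,\bar y$ be the averages over the copies. Let $\pi$ be the average of $x_hx_{h'}$ over distinct copies, so that $\bar x^2-\bar x/(8d^2)\le\pi\le\bar x$. A pair exit is cut exactly when both parents are cut, and this is also exactly when it is not open. Hence

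$$x=(1-1/d)\bar x+\pi/d,\qquad y=(1-1/d)\bar y+\pi/d,\qquad x\le\bar x\le2x.$$

Put $a=1+j/d+1/(2d)\le2$. Averaging (4) over the copies gives

$$(1-1/d)^{j+1}\omega\le(1+j/d)x+2d^2y-2d\pi\le ax-2dx^2+2d^2y.\tag{5}$$

Note that $ax-2dx^2\le\min\{ax,\,1/(2d)\}$.

In the series, let subscript 1 denote the first fork, and subscript $z$ the fork attached at its random exit $z$. Then

$$\omega=\omega_1+\mathbb E[\omega_z\mathbf 1_{z\text{ open}}],\qquad x=x_1+\mathbb E[x_z\mathbf 1_{z\text{ not cut}}],\qquad y=y_1+\mathbb E[y_z\mathbf 1_{z\text{ open}}].$$

Apply (5) to each fork. Use the bound $1/(2d)$ for forks attached at exits that are both cut and open, and the bound $ax$ for the others. Such exits have probability at most $x_1\le x$, so

$$(1-1/d)^{j+1}\omega\le ax+x/(2d)+2d^2y.$$

This proves (4). Since $(1-1/d)^d\ge1/4$, we get $\kappa\le8d^2+8$, and Lemma 5.1 gives the bound.

Finally, a deterministic strategyproof mechanism for one agent is a price list on paths. By IR, we may add the empty path at price 0 if it is absent. Take weight 1 and boost equal to minus the price, with boost $-\infty$ off the list. With the same tie-breaking, this affine maximizer charges at least as much. The last part of Lemma 5.1 applies to it. ∎

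*Remark.* Our priors have atoms. For $n=1$, adding sufficiently small independent uniform noise to every reward gives priors with densities. By inequality (6) in Appendix A, the lower bounds survive up to a constant factor.

## 6 Conclusion

In our model with independent rewards, dynamic AMAs lose a factor $\Theta(nT)$ of revenue in the worst case. One concave term in the boost removes the factor $T$, while the factor $n$ persists for every affine maximizer. This suggests adding that term to automated searches, although we give no efficient procedure for choosing it.

Our lower bounds use rewards on very different scales, and the graph of Theorem 5.3 has at least exponential size. They do not predict the loss under uniform priors. It remains open to close the $\log T$ gap for deterministic transitions, and to decide whether the factor $n$ survives when the benchmark must be strategyproof outside the support.

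## References

- Babaioff, M.; Immorlica, N.; Lucier, B.; and Weinberg, S. M. 2014. A simple and approximately optimal mechanism for an additive buyer. *FOCS*.
- Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.
- Briest, P.; Chawla, S.; Kleinberg, R.; and Weinberg, S. M. 2010. Pricing randomized allocations. *SODA*.
- Cai, Y.; Devanur, N.; and Weinberg, S. M. 2016. A duality based unified approach to Bayesian mechanism design. *STOC*.
- Chawla, S.; Malec, D.; and Sivan, B. 2010. The power of randomness in Bayesian optimal mechanism design. *EC*.
- Curry, M.; Sandholm, T.; and Dickerson, J. 2023. Differentiable economics for randomized affine maximizer auctions. *IJCAI*.
- Curry, M.; Thoma, V.; Chakrabarti, D.; McAleer, S.; Kroer, C.; Sandholm, T.; He, N.; and Seuken, S. 2024. Automated design of affine maximizer mechanisms in dynamic settings. arXiv:2402.08129.
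- Eden, A.; Feldman, M.; Friedler, O.; Talgam-Cohen, I.; and Weinberg, S. M. 2017. A simple and approximately optimal mechanism for a buyer with complements. *EC*.
- Hart, S.; and Nisan, N. 2013. The menu-size complexity of auctions. *EC*.
- Li, X.; and Yao, A. C.-C. 2013. On revenue maximization for selling multiple independently distributed items. *PNAS*.
- Myerson, R. 1981. Optimal auction design. *Mathematics of Operations Research*.
- Riley, J.; and Zeckhauser, R. 1983. Optimal selling strategies: when to haggle, when to hold firm. *Quarterly Journal of Economics*.
- Roberts, K. 1979. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*.
- Rubinstein, A.; and Weinberg, S. M. 2015. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. arXiv:1501.07637.
- Sandholm, T.; and Likhodedov, A. 2015. Automated design of revenue-maximizing combinatorial auctions. *Operations Research*.
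- Sun, H.; Xia, X.; Chu, X.; and Deng, X. 2026. Enhancing affine maximizer auctions with correlation-aware payment. arXiv:2602.09455.

## A Proof of Lemma 4.2

Fix an agent. Let $V(r)=\max_{\nu\in\mathcal P}\langle r,\nu\rangle$, and let $B=\sup_pp\Pr[V(r)\ge p]$ be the best revenue from an entry fee. If $B=0$, the agent's rewards vanish and it contributes no revenue, so assume $B>0$.

**Value outside the goal.** We show that $\mathbb EV(r-r^*)\le12B$. This parallels the non-favorite bound of Eden et al. (2017), but needs no downward closure.

Let $N_t$ count the moves with $X_e>t$. Since $V(r)\ge\max_eX_e$, we have $\Pr[N_t=0]\ge1-B/t$. For $t\ge2B$, independence gives $\mathbb EN_t\le-\ln(1-B/t)\le2B/t$. Hence $\mathbb E(N_t-1)^+\le\mathbb E\binom{N_t}2\le2B^2/t^2$, and

$$\mathbb E\sum_{e\ne e^*}X_e\mathbf 1_{X_e>2B}=2B\,\mathbb E(N_{2B}-1)^++\int_{2B}^\infty\mathbb E(N_t-1)^+\,dt\le2B.$$

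Let $Y$ be the value of $V$ after zeroing all rewards with $X_e>2B$. Let $Y_e$ be its value after also zeroing $r(e)$. Using the policy that attains $Y$, we see that $0\le Y-Y_e\le2B$ and $\sum_e(Y-Y_e)\le Y$.

As $Y_e$ does not depend on $r(e)$, the Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Theorem 3.1) gives

$$\operatorname{Var}Y\le\sum_e\mathbb E(Y-Y_e)^2\le2B\,\mathbb EY.$$

By Chebyshev's inequality, the fee $\mathbb EY/2$ earns at least $\mathbb EY/2-4B$. Thus $\mathbb EY\le10B$. Monotonicity and subadditivity of $V$ give the claimed bound of $12B$.

**Halving prices.** We use a discounting argument attributed to Nisan; see Rubinstein and Weinberg (2015, Lemma 3.4). Suppose $(\nu,p)$ is optimal in a menu for type $y$, and $(\nu',p')$ is optimal for type $y'$ once all prices are halved. Adding the two optimality conditions gives

$$p'/2\ge p/2-\langle y-y',\nu-\nu'\rangle\ge p/2-V((y-y')^+)-V((y'-y)^+).\tag{6}$$

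**The benchmark.** Take a strategyproof IR mechanism. Average the policy and the agent's payment over the other agents' rewards, and take the closure of the resulting options. If the least price is negative, raise all prices equally until it is zero. Adding $(0,0)$ gives a menu $M$ in which truthful choices remain optimal.

Let $M'$ be $M$ with halved prices. By (6) with $y=r$ and $y'=r^*$, the agent's expected payment is at most $2R(M')+24B$.

**The affine maximizer.** Let $A$ be the revenue of the class. Give the agent weight 1 and the others weight $\delta$, and use the boost $-c/2$. The outcome is optimal against the prices $c/2$ for the type $y'=r+\delta\sum_{\text{others}}r_j$. The agent pays at least $c(\nu^*)/2-O(\delta)$, and the other payments are nonnegative. Applying (6) with $y=r^*$ and letting $\delta\to0$ gives $A\ge R(c)/2-12B$.

The same weights, with a boost $-p$ on every initial move, collect $p-O(\delta)$ whenever $V(r)>p$. Hence $A\ge B$, and so $R(c)\le26A$.

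Choose $c$ with $R(c)\ge R(M')/\gamma$. The agent's expected payment in the benchmark is then at most $52\gamma A+24A\le76\gamma A$. Summing over agents proves the lemma. ∎

## B Proof of Lemma 5.1

### B.1 The Instance

Let $m=\lceil3n\Lambda\rceil$. The initial state has moves $a_1,\dots,a_m$, and $a_h$ leads to copy $h$ of the gadget. Every agent has an independent uniform $[0,1]$ reward on each $a_h$.

Number the triples $(k,i,h)$ of goal, agent and copy lexicographically by $j=1,\dots,Nnm$. For a large $L$, put $v_j=L^{4^{j+1}}$ for $j\ge0$. Independently with probability $\lambda_k/v_j$, *spike* $j$ occurs, meaning that agent $i$ has reward $v_j/q_k$ on $g_k$ in copy $h$. All other rewards are zero.

Below, $o(1)$ refers to $L\to\infty$ with the gadget and $n$ fixed. It is uniform over weights, boosts and tie-breaking rules. For large $L$,

$$1+\sum_{1\le j'<j}v_{j'}\le v_j/8\qquad\text{for all }j\ge1.\tag{7}$$

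### B.2 The Benchmark Mechanism

If no spike is reported, stop. Otherwise let $j=(k,i,h)$ be the largest reported spike, and run $\nu^k$ in copy $h$. Agent $i$ pays $v_j/4$, unless the largest spike reported by the others is on the same goal in the same copy, in which case it pays nothing. No other agent pays.

Fix an agent and the others' reports. Call the policy determined by those reports the *default*. The agent can obtain the default for free. Every other available outcome is the policy for one of its own possible spikes $j$, larger than all the others' spikes, at price $v_j/4$. By (7), such an outcome has negative utility if $j$ exceeds all the agent's true spikes. So truthful reporting is optimal when the agent does not hold the largest spike.

If the agent holds the largest spike $J$, truthful reporting gives utility at least $3v_J/4$. If the default targets the same goal in the same copy, it coincides with the truthful outcome. Any other policy for a smaller spike enters another copy or targets a goal of smaller index. By (1) and (7), it is worth at most $5v_J/8$.

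The mechanism is therefore strategyproof and IR. Profiles with exactly one spike give it revenue $mn\Lambda/4-o(1)$.

### B.3 Revenue of Affine Maximizers

Scale the weights and the boost together so that $\max_iw_i=1$. Revenue is at most welfare. Profiles without spikes therefore contribute at most $n$. Profiles with several spikes contribute $o(1)$, because spike $j$ contributes at most $\lambda_k$ times the probability of another spike. On profiles with one spike, the agents without it contribute $o(1)$.

Let $v_j\phi_j$ be the expected payment of the owner of spike $j$, given that it is the only spike. Then

$$\text{revenue}\le n+\sum_{j=(k,i,h)}\lambda_k\phi_j+o(1),\qquad\phi_j\le1+o(1).\tag{8}$$

For spike $j$, write $y=w_iv_j$, and let $G(\nu)\in[0,1]$ be the occupancy of its goal divided by $q_k$. Put $\zeta_h=\sum_{i'}w_{i'}r_{i'}(a_h)\in[0,n]$. When $j$ is the only spike, the mechanism maximizes

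$$\sum_{h'}\zeta_{h'}\nu(a_{h'})+yG(\nu)+\beta(\nu).$$

Call the spike *high* if $y\ge\sqrt{v_j}$ and *low* if $y\le1/L$. If $j$ is not high, every smaller spike of the same agent has weighted value at most $v_j^{-1/2}v_j^{1/4}\le1/L$. So each agent has at most one spike that is neither high nor low. These spikes contribute at most $n\Lambda+o(1)$ to (8).

**Low spikes.** Let $\nu^0(\zeta)$ be a measurable choice of maximizer when there is no spike. Put $\pi_h=\mathbb E\,\nu^0(\zeta)(a_h)$, so that $\sum_h\pi_h\le1$.

Let $\zeta'$ be $\zeta$ with coordinate $h$ raised by $\delta=L^{-1/2}$. Adding the optimality conditions of $\nu^*$ and $\nu^0(\zeta')$ gives

$$\nu^*(a_h)\le\nu^0(\zeta')(a_h)+y/\delta.$$

Since some weight equals 1, $\zeta_h$ has an independent uniform $[0,1]$ summand. The laws of $\zeta$ and $\zeta'$ are thus within $\delta$ in total variation, and $\mathbb E\nu^*(a_h)\le\pi_h+2\delta$.

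As $G(\nu)\le\nu(a_h)$, IR gives $\phi_j\le\pi_h+o(1)$. Low spikes contribute at most $n\Lambda+o(1)$ in total.

**High spikes.** Let $c=\max\beta-\beta$ and $F(\theta)=\max\{G(\nu):c(\nu)\le\theta\}$. The function $F$ is nondecreasing and depends only on $(k,h)$. The payment formula gives $w_ip_i\le n+c(\nu^*)$. Optimality of $\nu^*$ gives

$$n+yG(\nu^*)-c(\nu^*)\ge yF(\theta)-\theta\qquad\text{for all }\theta\ge0.$$

Taking $\theta=0$ shows that $c(\nu^*)\le n+y\le2y$, so $G(\nu^*)\le F(2y)$. Taking $\theta=y/L$ then shows that $p_i/v_j\le F(2y)-F(y/L)+o(1)$.

Put $\theta_j=L^2v_j$. Since $v_{j-1}^2\le y\le v_j$ and $v_{j-1}\ge L^4$, we obtain

$$\phi_j\le F(\theta_j/L)-F(L\theta_{j-1})+o(1).\tag{9}$$

For fixed $(k,h)$, the intervals in (9) are disjoint across agents. So for every boost function, high spikes contribute at most $m\Lambda+o(1)$.

**High spikes under linear boosts.** Let $V^b$ and $Q^b$ be the optimal value functions of the MDP with reward $b$. Give each action, including stop, the *toll* $V^b(s)-Q^b(s,a)\ge0$. By telescoping, $c(\nu)$ is the expected total toll. Every state has an action with toll zero.

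Let $Z_h(\theta)$ be the set of moves in copy $h$ with toll at most $\theta$, or the empty set if $a_h$ has toll above $\theta$. For $L\ge T$,

$$F(\theta/L)-\frac1{Lq_k}\le\rho_k(Z_h(\theta))\le F(L\theta).$$

For the first inequality, a policy of cost at most $\theta/L$ meets a toll above $\theta$ with probability at most $1/L$, and we can stop it when that happens. For the second, follow a policy within $Z_h(\theta)$, and switch to zero-toll actions whenever it would stop. This costs at most $T\theta$.

Now (9) gives

$$\phi_j\le\rho_k(Z_h(\theta_j))-\rho_k(Z_h(\theta_{j-1}))+o(1).\tag{10}$$

The spikes of goal index $k$ satisfy $(k-1)nm<j\le knm$. Sum (10) within copy $h$, and apply the definition of capacity to the nested sets $Z_h(\theta_{knm})$, $0\le k\le N$. High spikes contribute at most $\kappa+o(1)$ per copy.

**High spikes under boosts on trajectories.** Suppose transitions are deterministic and $\beta$ is finite only on single trajectories. Let $Z_h(\theta)$ instead consist of the moves of copy $h$ that lie on a trajectory with $c\le\theta$. Then $\rho_k(Z_h(\theta))=F(\theta)$. So (10) holds, and the same bound follows.

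**Total.** Since $n+2n\Lambda\le m$, revenue is at most $m(\kappa+1)+o(1)$ in the last two cases. For arbitrary boosts it is at most $m(\Lambda+1)+o(1)\le2m\Lambda+o(1)$. Comparing with $mn\Lambda/4-o(1)$ for large $L$ proves the lemma. ∎

## C The Guarantee for Deterministic Transitions

Form a layered graph whose vertices are the moves and a root. The root precedes the initial moves, and each move precedes the moves that can follow it. A vertex *dominates* $y$ if it lies on every path from the root to $y$; in particular, $y$ dominates itself. Domination is the ancestor relation of a tree, and the proper dominators of $y$ are the common dominators of its parents.

A *chain* is a set of dominators of one vertex. A set $K$ of moves is *admissible* if each $g\in K$ has a path $P_g$ from the root that meets $K$ only in dominators of $g$.

**Lemma C.1.** *There is a random admissible set that contains each move with probability $\Omega(\log T/T)$.*

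### C.1 From Admissible Sets to Boosts

Fix a menu $M$, let $u_e$ be as in Section 4.2, and let $\bar v$ bound the rewards. Draw $\eta$ uniformly from $(0,1)$ and set

$$p_e=\tfrac12\min\big\{2\bar v,\ \inf\{v>0:u_e(v)>\eta v\}\big\}.$$

If $g$ dominates $e$, then $u_g\ge u_e$, and so $p_g\le p_e$.

The function $u_e(v)/v$ is nondecreasing with values in $[0,1]$. Suppose the type with reward $v>0$ on goal $e$ pays $p$ in $M$. Its chosen option shows that this function rises by at least $p/(2v)$ between $v$ and $2v$. When $\eta$ lies strictly between those two values, $v/2\le p_e\le v$. Hence $\mathbb E[p_e\mathbf 1_{p_e\le v}]\ge p/4$.

Now let $K$ be admissible. For a move $e$ on one of the paths $P_g$, let $m(e)=\min\{p_g:e\in P_g\}$. For a state $s$, let $m(s)$ be the least $m(e)$ among such moves entering $s$, with $m(s)=0$ at the initial state. Give such a move $e$ at state $s$ the toll $m(e)-m(s)\ge0$. Give all other moves a toll above $\bar v$.

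By induction on time, the cheapest trajectory ending with such a move $e$ costs $m(e)$. For $g\in K$, admissibility and the monotonicity of the prices give $m(g)=p_g$. So a type with goal $g\in K$ and reward $v\ge p_g$ pays $p_g$.

Draw $K$ from Lemma C.1, independently of $\eta$. Some outcome gives a linear $c$ with $R(c)\ge\Omega(\log T/T)\,R(M)$, as Lemma 4.2 requires.

### C.2 A Bound on Random Obstruction

Mark each vertex $u$ independently with probability $\epsilon_u$. The *load* of a set is the sum of its $\epsilon_u$.

**Lemma C.2.** *Let $z$ dominate $y$, and let $H$ be the set of vertices on paths from $z$ to $y$. Suppose paths in $H$ have load at most $\mu$ and chains in $H$ have load at most $D$. With probability at least $1-2D\mu$, some path from $z$ to $y$ has marks only at dominators of $y$.*

*Proof.* Layering has the following consequence. If $a$ dominates $u'$, then $a$ dominates every vertex on a path to $u'$ whose layer is not earlier than that of $a$. In particular, $z$ dominates all of $H$.

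For $u\in H$, let $f(u)$ be the failure probability with $u$ in place of $y$. Let $\mu(u)$ be the largest load of the non-dominators of $u$ on a path from $z$ to $u$. We prove $f(u)\le2D\mu(u)$ by induction. It holds at $z$, and both sides are inherited when $u$ has one parent.

Otherwise, two parents $u_1,u_2$ descend from distinct children $a_1,a_2$ of the last proper dominator of $u$ in the dominator tree. Label them so that $a_2$ is not in an earlier layer than $a_1$. Let $C_i$ be the tree path from $a_i$ to $u_i$. Let $m_i\le D$ be its load, and $x_i\le m_i$ the probability that it contains a mark.

No vertex of $C_2$ lies on a path to $u_1$, since it would be dominated by both $a_1$ and $a_2$. The marks on $C_2$ are therefore independent of the marks on $C_1$ and of failure at $u_1$. They are also independent of failure at $u_2$, which does not depend on marks at dominators of $u_2$.

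We succeed at $u$ if, for some $i$, we succeed at $u_i$ and $C_i$ is unmarked. Since $\mu(u_i)+m_i\le\mu(u)$,

$$f(u)\le(1-x_2)f(u_2)+x_2\big(f(u_1)+x_1\big)\le2D\mu(u)-2D\big[(1-x_2)m_2+x_2m_1\big]+x_1x_2.$$

If $x_2\le1/2$, the subtracted term is at least $Dm_2\ge x_1x_2$. Otherwise $2D>1$, and it is at least $x_2m_1\ge x_1x_2$. ∎

### C.3 Proof of Lemma C.1

For bounded $T$, take a uniformly random layer. So assume $T$ is large.

Given any marking, let $K$ consist of the marked moves that have a path from the root with marks only at their dominators. This set is admissible. The existence of such a path does not depend on the move's own mark.

**Classes of moves.** Put

$$J=\lfloor\log_2T\rfloor,\qquad I=\lceil\log_8J\rceil,\qquad J_i=\lfloor J/2^{i+1}\rfloor,\qquad\ell_0=1,\qquad\ell_{i+1}=2^{J_i}\ell_i\le T.$$

Then $J_i\ge J/2^{i+2}$ for $i<I$. An *$i$-period* is a group of $\ell_i$ consecutive layers ending at a multiple of $\ell_i$. We define sets $E=U_0\supseteq\dots\supseteq U_I$ such that

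$$\text{every chain has at most }64^{-i}\ell_i\text{ moves of }U_i\text{ in each }i\text{-period}.\tag{11}$$

This holds for $i=0$. Call $v\in U_i$ *dense* if, for every integer $1\le L\le2^{J_i}$, more than $L/128$ of the $L$ consecutive $i$-periods ending with that of $v$ contain a dominator of $v$ from $U_i$. Periods before time 1 count as empty. Let $U_{i+1}$ consist of the moves of $U_i$ that are not dense.

We verify (11) by the covering argument familiar from the Hardy–Littlewood maximal inequality. Fix a chain and an $(i+1)$-period. Take the chain's last move of $U_{i+1}$ in that period, together with a window of $i$-periods witnessing that it is not dense. Repeat with the last such move before that window.

The windows are disjoint, and their total length is at most $2\cdot2^{J_i}$. So these moves occupy at most $2^{J_i}/64$ of the $i$-periods. Together with (11) for $i$, this gives (11) for $i+1$.

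**The last class.** By (11), a chain has at most $2T/J^2$ moves of $U_I$. Mark each move of $U_I$ with probability $J/(4T)$. Lemma C.2 applies from the root with $\mu=J/4$ and $D=1/(2J)$. Each move of $U_I$ is then in $K$ with probability at least $J/(8T)$.

**The dense moves of $U_i$.** Let $\tau(u)$ be the index of the $i$-period of $u$. Draw $\tau_0$ uniformly from $\{1,\dots,\lceil T/\ell_i\rceil\}$. Mark each dense $u\in U_i$ having $\tau(u)\ge\tau_0$ with probability

$$\frac{8^i}{200\,\ell_i\,(\tau(u)-\tau_0+1)}.$$

This is at most 1, because (11) forces $\ell_i\ge64^i$ when $U_i$ is nonempty.

Fix a dense $v$. Let $\tau_1<\dots<\tau_k=\tau(v)$ be the periods that contain a dominator of $v$ from $U_i$, and let $z_j$ be the last such dominator in period $\tau_j$. Thus $z_k=v$.

Suppose $\tau_0=\tau_s$. Apply Lemma C.2 from the root to $z_s$, and from $z_j$ to $z_{j+1}$ for $s\le j<k$. For the latter pieces, (11) allows

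$$\mu=\frac{8^ih_{s,j}}{200},\qquad D=64^{-i}\mu,\qquad\text{where }h_{s,j}=\sum_{\tau=\tau_j}^{\tau_{j+1}}\frac1{\tau-\tau_s+1}.$$

The first piece obeys the same bounds with 1 in place of $h_{s,j}$. So the total failure probability is at most $2Q_s/200^2$, where $Q_s=1+\sum_{s\le j<k}h_{s,j}^2$.

Write $g_j=\tau_{j+1}-\tau_j$. Since $1/x\le2\ln(1+1/x)$ for $x\ge1$, we have $h_{s,j}\le2\ln\big(1+2g_j/(\tau_j-\tau_s+1)\big)$. Therefore

$$\sum_{s\le j}h_{s,j}^2\le8g_j\int_0^\infty\ln^2(1+1/x)\,dx=\frac{8\pi^2}3g_j\le27g_j.$$

So the values $Q_s$, over the $\tau_s$ among the last $L$ periods up to $\tau(v)$, sum to at most $28L$. Call $s$ *good* if $Q_s\le28\cdot256$. For good $s$, the failure probability is below $1/2$.

By density and Markov's inequality, the last $L$ periods contain at least $L/256$ good indices, for every $L\le2^{J_i}$. Summation by parts gives

$$\sum_{s\text{ good}}\frac1{\tau(v)-\tau_s+1}\ge\sum_{L=1}^{2^{J_i}}\frac{L/256}{L(L+1)}=\Omega(J_i).$$

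Each value of $\tau_0$ has probability at least $\ell_i/(2T)$. Hence $\Pr[v\in K]=\Omega(8^iJ_i/T)=\Omega(4^iJ/T)$.

**Combining the classes.** Use the marking for $U_I$ with probability $1/2$. For each $i<I$, use the marking for the dense moves of $U_i$ with probability $2^{-i-2}$. With the remaining probability, mark nothing. Every move is dense at some stage or belongs to $U_I$, so it lies in $K$ with probability $\Omega(J/T)$. ∎
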